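\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\tos}{\stackrel{*}{\to}}
\newcommand{\froms}{\stackrel{*}{\gets}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\pair}{\mathsf{pair}}
\newcommand{\goal}{\mathsf{goal}}
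\newcommand{\res}{\mathsf{res}}
\newcommand{\melt}{\mathsf{melt}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\rep}[2]{\langle #1 \mapsto #2\rangle}

\title{Deciding Confluence of Terminating Rewriting\\
Modulo a Graded Theory and AC:\\
Finite Unification and Finite Extensions\\ Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fix a reversible term rewriting system $\cP$, and consider the problem
whether $\cS\cup\cP$ is confluent, for a given system $\cS$ that terminates
relative to $\cP$. The classical solution needs a finite complete
$\cP$-unification algorithm and finitely many extensions of each rule. We show
that every solution needs them. We assume that $\cP$ consists of the
associativity and commutativity rules for one symbol and a graded system over
other symbols; every permutative theory is graded. The input $\cS$ may use
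free symbols and need not be left-linear. Then the problem is decidable if and
only if $\cP$ has both properties, and otherwise it is not even
semi-decidable. Under the same assumptions, the Church-Rosser property of
rewriting with $\cP$-matching is decidable if and only if $\cP$ has the first
property. This is a converse of the theorem of Jouannaud and Kirchner. The
proof turns an arbitrary infinite family of most general unifiers into a clock
for a counter machine.
\end{abstract}

\section{Introduction}

Many term rewriting systems (TRSs) fail to terminate only because of a few
rules whose effect can be undone, such as associativity and commutativity
(AC). Such a TRS has the form $\cS\cup\cP$, where $\cP$ is reversible and
$\cS$ terminates relative to $\cP$. When $\cP$ is empty, confluence is
decidable by the theorem of Knuth and Bendix \cite{KB70}. We ask for which
$\cP$ it remains decidable.

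The classical method \cite{PS81,JK86,BD89} adds extensions of the rules of
$\cS$ and then tests critical pairs computed modulo $\cP$. It is a decision
procedure if $\cP$ has the following two properties.
\begin{itemize}
\item[(U)] There is an algorithm computing a finite complete set of
$\cP$-unifiers of any two terms, which may contain free symbols.
\item[(X)] Finitely many extensions of each left-hand side suffice to detect
its occurrences by $\cP$-matching on subterms (Definition~\ref{def:cover}).
\end{itemize}
These are strong requirements, and several methods avoid them. Huet's
criterion \cite{Hue80} for left-linear systems, refined in \cite{NHM25}, uses
only ordinary critical pairs. So do the criteria of Aoto and Toyama
\cite{AT12}, who widen their scope by a completion procedure that preserves
the reduction relation. Lucas \cite{Luc25} moves the unification problem into
the condition of a conditional pair. It is thus natural to ask whether (U) and
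(X) are requirements of one method only, or of the problem itself.

We prove that they are requirements of the problem itself, whenever $\cP$
consists of the AC-rules for a symbol $+$ and a \emph{graded} system in which
$+$ does not occur. Graded means that the rules preserve a positive linear
weight, so all permutative theories are included. Two examples show how the
properties can fail.

\begin{exa}\label{exa:assoc}
Let $\cQ_1$ consist of both orientations of
$(x\cdot y)\cdot z\approx x\cdot(y\cdot z)$. Property (U) fails, since the
unifiers of $\sa\cdot x$ and $x\cdot\sa$ are given by $x=\sa^n$ for $n\ge1$
\cite{Plo72}. These unifiers can serve as a clock. Take the rules
\[
\sff(x,\sa\cdot x,x\cdot\sa)\to\sq_0(x,\zero,\zero),\qquad
\sff(x,z,z)\to\top .
\]
Add rules $\sq(\sa\cdot z,\ldots)\to\sq'(z,\ldots)$ that perform one step of a
two-counter machine, and a rule $\sq(\sa,u,v)\to\top$ for each state $\sq$.
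The pair $\langle\sq_0(\sa^n,\zero,\zero),\top\rangle$ is joinable exactly
when the machine runs for at least $n-1$ steps. Hence the system is confluent
if and only if the machine does not halt.
\end{exa}

\begin{exa}\label{exa:lc}
Let $\cQ_2=\{x\cdot(y\cdot z)\to y\cdot(x\cdot z)\}$. Here (U) holds
\cite{DPR98}, but (X) fails. A rule with left-hand side $\sa\cdot\mathsf{b}$
applies modulo $\cQ_2$ to
$\sa\cdot(\mathsf{c}\cdot(\cdots(\mathsf{c}\cdot\mathsf{b})))$, and each
number of occurrences of $\mathsf{c}$ calls for a different extension.
\end{exa}

Example~\ref{exa:assoc} is easy because we know the unifiers and can take them
apart in a unique way. For an arbitrary $\cP$ neither is true. Worse, a rule
that looks inside a term modulo $\cP$ may have infinitely many overlaps with
itself. Our solution is to take a term apart in any order, and to start after
each step a search that rebuilds terms from the pieces. Each search absorbs
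the previous one. Only the last search survives, and it does not depend on the
choices made. We then reduce a failure of (X) to a failure of unification in a
larger graded theory.

Our results, for $\cP$ as above and inputs $\cS$ terminating relative to
$\cP$, are these:
\begin{enumerate}[(1)]
\item the Church-Rosser property of rewriting with $\cP$-matching is decidable
if and only if (U) holds (Theorem~\ref{thm:CR});
\item confluence of $\cS\cup\cP$ is decidable if and only if (U) and (X) hold
(Theorem~\ref{thm:main});
\item if both hold, then a reduction-preserving completion proves every
confluent input confluent, and otherwise no sound effective method does
(Theorem~\ref{thm:main}, Remark~\ref{rem:completion}).
\end{enumerate}
The inputs may contain free symbols and rules that are not left-linear, and
our negative results use both.

Section~\ref{sec:criterion} provides a confluence criterion that does not
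presuppose a unification algorithm. Sections~\ref{sec:U} and~\ref{sec:X} prove
the necessity of (U) and of (X). Section~\ref{sec:examples} returns to the
examples and discusses earlier work.

\section{Confluence criterion for rules with free roots}\label{sec:criterion}

This section introduces graded systems and recalls the theorem of Jouannaud
and Kirchner (subsection~1). It then proves the criterion by which our
constructions are shown confluent (subsection~2).

\subsection{Preliminaries}

We use the standard notions of \cite{BN98} and the notation of \cite{AT12}.
There are infinitely many function symbols of each arity, and all TRSs are
finite. A TRS $\cP$ is \emph{reversible} if
${\to_\cP}\subseteq{\froms_\cP}$. In that case $\tos_\cP$ is a congruence. We
denote it by $\sim$ and call related terms \emph{equivalent}. A symbol is
\emph{free} if it does not occur in $\cP$. A term $t$ \emph{encompasses} $l$
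if $t\sim C[l\sigma]$ for some context $C$ and substitution $\sigma$.

Let ${\to_{\cS/\cP}}={\sim}\circ{\to_\cS}\circ{\sim}$. The TRS $\cS$
\emph{terminates relative to} $\cP$ if this relation is well-founded. For such
an $\cS$, the union $\cS\cup\cP$ is confluent if and only if any two
convertible $\cS/\cP$-normal terms are equivalent. We write
$s\to_{\cS,\cP}t$ if $s/\pi\sim l\sigma$ and $t=s[r\sigma]_\pi$ for some rule
$l\to r\in\cS$, position $\pi$ and substitution $\sigma$. This relation is
\emph{Church-Rosser modulo} $\sim$ if
\[
{\stackrel{*}{\leftrightarrow}_{\cS\cup\cP}}\subseteq
{\tos_{\cS,\cP}}\circ{\sim}\circ{\froms_{\cS,\cP}}.
\]

In all decision problems below, $\cP$ is fixed and the input is a TRS $\cS$
that terminates relative to $\cP$. Nothing is required of a decision or
semi-decision procedure on other inputs.

\begin{defi}[graded system]
A \emph{grading} assigns positive integers $w_g,k_{g,1},\ldots,k_{g,n}$ to each
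$n$-ary symbol $g$. The \emph{weight} of a term is the linear polynomial given
by
\[
|x|=x,\qquad |g(t_1,\ldots,t_n)|=w_g+\textstyle\sum_i k_{g,i}|t_i|.
\]
A TRS is \emph{graded} if, for some grading, $|l|=|r|$ holds for all its rules
$l\to r$. We write $\|t\|$ for the value of $|t|$ when all variables are $1$.
\end{defi}

A TRS is \emph{permutative} if each symbol and variable occurs equally often
on the two sides of each rule. Such a TRS is graded, with all the integers
equal to $1$.

\begin{defi}[multiset symbol]
A binary symbol $+$ is a \emph{multiset symbol} of $\cP$ if $\cP$ contains the
AC-rules $x+y\to y+x$ and $(x+y)+z\to x+(y+z)$, and no other rule of $\cP$ has
$+$ at the root of either side. It is \emph{isolated} if it does not occur in
any other rule of $\cP$.
\end{defi}

A \emph{sum} is a term with root $+$. The \emph{summands} of a term are its
maximal subterms that are not sums. For $n\ge1$ we write $n\times t$ for
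$t+\cdots+t$ with $n$ copies of $t$.

We also use variable abstraction, as in combination problems \cite{BS96}. Let
$\Sigma$ be a set of function symbols containing those of $\cP$. The
\emph{aliens} of a term are its maximal subterms whose root is not in
$\Sigma$; they may be variables. Choose distinct variables for the equivalence
classes of terms with root outside $\Sigma$. The term $t^\Sigma$ arises from
$t$ by replacing each alien by the variable of its class. Thus $t$ is
equivalent to an instance of $t^\Sigma$. For $u\in\TT(\Sigma,\cV)$ we have
$(u\sigma)^\Sigma=u\sigma^\Sigma$, where
$\sigma^\Sigma(x)=\sigma(x)^\Sigma$.

\begin{lem}\label{lem:basic}
Let $\cP$ be graded and reversible.
\begin{enumerate}[\upshape(1)]
\item Equivalent terms have the same weight, and $\|u\|<\|t\|$ for every
proper subterm $u$ of $t$. Equivalence classes are finite and computable.
\item For a free symbol $h$, we have $h(s_1,\ldots,s_n)\sim t$ if and only if
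$t=h(t_1,\ldots,t_n)$ with $s_i\sim t_i$ for all $i$.
\item If $+$ is a multiset symbol, then $s\sim t$ if and only if $s$ and $t$
have the same multiset of summands up to equivalence.
\item We have $s\sim t$ if and only if $s^\Sigma\sim t^\Sigma$. In this case
$s$ and $t$ have the same set of aliens up to equivalence, and either both or
neither have their root in $\Sigma$.
\item If $t$ encompasses $l\in\TT(\Sigma,\cV)$ and no alien of $t$ does, then
$t^\Sigma$ encompasses $l$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $|l|=|r|$, the two sides of a rule of $\cP$ have the same variables, and
neither is a variable. The first claim of (1) is immediate. The terms
equivalent to $t$ have size at most $\|t\|$ and use only the symbols of $t$ and
$\cP$ and the variables of $t$, which gives the second claim.

In (2)--(4) the ``if'' parts are clear, and for the rest it suffices to
consider one step. No step takes place at a free root. A step above all
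summands is an AC-step, and a step within a summand does not turn it into a
sum. A step inside an alien leaves the abstraction unchanged, and any other
step is also a step between the abstractions.

For (5), let $t\sim C[l\rho]$. By (4), the displayed occurrence of $l\rho$ does
not lie in an alien. Hence $t^\Sigma\sim C'[l\rho^\Sigma]$ for some $C'$.
\end{proof}

\begin{lem}\label{lem:CRconf}
Let $\cS$ terminate relative to a reversible TRS $\cP$. If $\to_{\cS,\cP}$ is
Church-Rosser modulo $\sim$, then $\cS\cup\cP$ is confluent. The converse
holds if every $\to_{\cS/\cP}$-reducible term is $\to_{\cS,\cP}$-reducible.
\end{lem}

\begin{proof}
The first claim holds because $\sim$ and $\to_{\cS,\cP}$ are contained in
$\tos_{\cS\cup\cP}$. For the converse, reduce two convertible terms to
$\to_{\cS,\cP}$-normal form. The results are $\cS/\cP$-normal and convertible,
and hence equivalent.
\end{proof}

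\begin{prop}[Theorem 16 of \cite{JK86}]\label{prop:JK}
Suppose that $\cP$ is reversible, has finite equivalence classes and satisfies
\textup{(U)}. Let $\cS$ terminate relative to $\cP$. Take complete sets of
$\cP$-critical pairs of $\cS$ on $\cS$ and of $\cS$ on $\cP\cup\cP^{-1}$. Then
$\to_{\cS,\cP}$ is Church-Rosser modulo $\sim$ if and only if the two terms of
each pair have equivalent $\to_{\cS,\cP}$-normal forms. In particular, this
property is decidable.
\end{prop}

\subsection{Confluence criterion}

Let $\cP$ be graded and reversible. We say that $\cS$ has \emph{free roots} if
each of its left-hand sides has a free symbol at the root. For a term $a$ with
a free root, an \emph{occurrence} of $a$ in $t$ is a position $\pi$ with
$t/\pi\sim a$. The occurrences are parallel by Lemma~\ref{lem:basic}(1). Let
$t\rep{a}{b}$ be the result of putting $b$ at all of them.

\begin{lem}\label{lem:replace}
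Let $a$ have a free root and let $s\sim t$. Then $a$ occurs in $s$ if and only
if it occurs in $t$, and $s\rep{a}{b}\sim t\rep{a}{b}$.
\end{lem}

\begin{proof}
Consider one step $s\to_\cP t$ at a position $\pi$. A prefix of $\pi$ is an
occurrence in $s$ if and only if it is one in $t$. If there is such a prefix,
the two replacements give the same term. Otherwise, since the root of $a$ is
free, each occurrence is parallel to $\pi$ or lies in the substitution of the
step. The rule then applies after the replacement as well, and its two sides
have the same variables.
\end{proof}

So the proviso of Lemma~\ref{lem:CRconf} holds when $\cS$ has free roots.

A \emph{measure} for $\cS$ is a map $\nu$ from terms to natural numbers such
that $s\sim t$ implies $\nu(s)=\nu(t)$, $s\to_\cS t$ implies $\nu(s)>\nu(t)$,
and $\nu(s)>\nu(t)$ implies $\nu(C[s])>\nu(C[t])$. Two terms are
\emph{connected below} $a$ if they are linked by an $(\cS\cup\cP)$-conversion
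all of whose terms have measure less than $\nu(a)$.

\begin{lem}[criterion for free roots]\label{lem:criterion}
Let $\cS$ have free roots and a measure. Suppose that, whenever
$l\to r,\ l'\to r'\in\cS$ and $(l/\pi)\sigma\sim l'\sigma'$ for a non-variable
position $\pi$ of $l$, the terms $r\sigma$ and
$(l\sigma)\rep{l'\sigma'}{r'\sigma'}$ are connected below $l\sigma$. Then
$\cS\cup\cP$ is confluent.
\end{lem}

\begin{proof}
By the generalized Newman lemma \cite{WB86}, applied to equivalence classes,
it suffices to connect any two one-step $\cS/\cP$-reducts of a term $t$ below
$t$. Let the steps use the rule instances $a=l\sigma\to r\sigma=b$ and
$a'=l'\sigma'\to r'\sigma'=b'$. By Lemma~\ref{lem:replace}, $a$ and $a'$ occur
in $t$, and the reducts reduce further to $t\rep{a}{b}$ and $t\rep{a'}{b'}$.
We connect these two terms.

We may assume that $\|a'\|\le\|a\|$ and that $t=D[a,\ldots,a]$, where $D$
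displays all occurrences of $a$. No occurrence of $a'$ is strictly above a
hole of $D$. Let $D'$ be $D$ with $b'$ put at the occurrences of $a'$ parallel
to all holes, and let $a''=a\rep{a'}{b'}$. Then
\[
t\rep{a}{b}\tos_{\cS\cup\cP}D'[b,\ldots,b],\qquad
t\rep{a'}{b'}=D'[a'',\ldots,a''].
\]
If $a'$ does not occur in $a$, then $a''=a\to_\cS b$ and we are done.
Otherwise it is enough to connect $b$ and $a''$ below $a$. If some occurrence
of $a'$ in $a$ is a non-variable position of $l$, this is the hypothesis. If
not, then $a''=l\sigma''$ with $\sigma''(x)=\sigma(x)\rep{a'}{b'}$, and both
$a''$ and $b$ reduce to $r\sigma''$.
\end{proof}

We call the situations in the hypothesis \emph{overlaps}. For $\pi=\epsilon$,
the two terms to be connected are $r\sigma$ and $r'\sigma'$.

\section{Necessity of finite unification}\label{sec:U}

Throughout this section, $\cP$ is graded and reversible and has a multiset
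symbol $+$, which need not be isolated. We associate a TRS with each counter
machine (subsection~1) and prove that it terminates (subsection~2). We then
determine when it is confluent (subsection~3) and derive the converse of
Proposition~\ref{prop:JK} (subsection~4).

\subsection{Construction}

The following form of a unification problem also serves in
Section~\ref{sec:X}.

\begin{defi}[pattern problem]
A \emph{pattern problem} is a pair $\langle s,p\rangle$ of terms without
common variables. Let $\bar x=x_1,\ldots,x_m$ be the variables of $s$. A
\emph{solution} is a substitution $\sigma$ for $\bar x$ such that
$s\sigma\sim p\rho$ for some $\rho$. A \emph{basis} is a set $\Theta$ of
solutions such that every solution $\sigma$ is an \emph{instance} of some
$\theta\in\Theta$, that is, $\sigma\sim\theta\tau$ on $\bar x$ for some
$\tau$.
\end{defi}

Fix a pattern problem $\langle s,p\rangle$ without a finite basis, so that
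$m\ge1$. Fix also a finite set $\Sigma$ containing the function symbols of
$\cP$, $s$ and $p$. Note that $+\in\Sigma$. A \emph{$\Sigma$-solution} is a
solution with values in $\TT(\Sigma,\cV)$. By Lemma~\ref{lem:basic}(4), each
solution $\sigma$ is an instance of the $\Sigma$-solution $\sigma^\Sigma$.

Let $M$ be a deterministic two-counter machine. In each state but the halting
one, $M$ either increments a counter, or tests a counter and decrements it if
it is positive. The machine starts in state $\sq_0$ with both counters zero.
The set of machines that do not halt is not semi-decidable \cite{Min67}.

All symbols introduced below are outside $\Sigma$, and hence free. There are
three unary \emph{instructions} $\alpha,\mu,\beta$, each with a set of
\emph{operations}:
\[
O_\alpha=\{\hat g\mid g\in\Sigma\},\qquad O_\mu=\{\mathsf{mark}\},\qquad
O_\beta=\{\check g\mid g\in\Sigma\}\cup\{\mathsf{test}\}.
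\]
For an instruction $\iota$, an $n$-ary $g\in\Sigma$, and $h$ one of the unary
symbols $[\,\cdot\,]$ and $\cnt$, we abbreviate
\begin{align*}
\Phi_\iota(X)&=X+\textstyle\sum_{o\in O_\iota}o(X,\ldots,X),\\
\Delta^h_g(y_1,\ldots,y_n)&=w_g\times\one+k_{g,1}\times h(y_1)+\cdots+k_{g,n}\times h(y_n),\\
B(c,X)&=\sW(c,X,\sZ(c,X)).
\end{align*}
The \emph{initial term} is $I=B(c_0,X_0)$, where
\[
c_0=\mu\bigl(\sq_0(\one+\one+\cnt(x_1)+\cdots+\cnt(x_m),\zero,\zero)\bigr),\qquad
X_0=\goal(\bar x)+[x_1]+\cdots+[x_m].
\]

\begin{defi}[the system $\cS_M$]\label{def:SM}
The TRS $\cS_M$ has the following rules, for all operations $o$ and argument
places of $o$, all $g\in\Sigma$ and all instructions $\iota$. Here $s(\bar y)$
is $s$ with each $x_i$ replaced by $y_i$, and $c,X,Y,R$ are variables.
\[
\begin{array}{lrcl}
(\mathsf{dist})& o(\ldots,y+z,\ldots)&\to& o(\ldots,y,\ldots)+o(\ldots,z,\ldots)\\
(\mathsf{op}_1)& \hat g([y_1],\ldots,[y_n])&\to&[g(\bar y)]\\
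(\mathsf{op}_2)& \mathsf{mark}([y])&\to&\pair(y,\sharp(y))\\
(\mathsf{op}_3)& \check g(\pair(y_1,z_1),\ldots,\pair(y_n,z_n))&\to&\pair(g(\bar y),g(\bar z))\\
(\mathsf{op}_4)& \mathsf{test}(\goal(\bar x),\pair(x_1,y_1),\ldots,\pair(x_m,y_m))&\to&\res(s(\bar y))\\[3pt]
(\mathsf{exec})& \sW(\iota(c),X,R)&\to&\sW(c,\Phi_\iota(X),R)\\
(\mathsf{abs})& \sW(c,X,\sW(c,X+Y,R))&\to&\sW(c,X+Y,R)\\
(\mathsf{acc}_1)& \sW(c,\res(p)+X,R)&\to&\top\\
(\mathsf{acc}_2)& \sW(c,X,\top)&\to&\top\\[3pt]
(\mathsf{open})& \sZ(c,[g(\bar y)]+X)&\to& B(\alpha^{w_g}(c),\Delta_g^{[\cdot]}(\bar y)+X)\\
(\mathsf{count})& \cnt(g(\bar y))&\to&\Delta_g^{\cnt}(\bar y)\\[3pt]
(\mathsf{start})& \sff(\bar x,s)&\to& I\\
(\mathsf{stop})& \sff(\bar x,p)&\to&\top
\end{array}
\]
It also has \emph{machine rules}. A state $\sq$ that increments the first
counter and passes to $\sq'$ contributes
$\sq(\one+z,u,v)\to\beta(\sq'(z,\suc(u),v))$. A state $\sq$ that tests the
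first counter, with successors $\sq'$ and $\sq''$, contributes
\[
\sq(\one+z,\zero,v)\to\beta(\sq'(z,\zero,v)),\qquad
\sq(\one+z,\suc(u),v)\to\beta(\sq''(z,u,v)).
\]
The second counter is treated likewise. Let $\cS_M^0$ be $\cS_M$ without
$(\mathsf{start})$ and $(\mathsf{stop})$.
\end{defi}

The last two rules of the table overlap at every solution $\sigma$, so
confluence requires that $I\sigma$ reduce to $\top$. A term $\sW(c,X,R)$ is a
search, which executes the instructions $c$ on a stock $X$. The instruction
$\alpha$ builds terms from the pieces in stock, and $\mu$ makes a frozen copy
$\sharp(v)$ of each term $v$ built so far. The instruction $\beta$ builds terms
on top of the frozen ones and tests whether they form a solution generalizing
$\sigma$. The machine supplies one $\beta$ for each of its steps. The symbol
$\sZ$ takes $\sigma$ apart and starts a new search after each step.

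\subsection{Termination}

\begin{lem}\label{lem:term}
The TRS $\cS_M$ has a measure $\nu$ with $\nu(\sW(c,X,R))>\nu(R)$ for all
terms $c,X,R$. In particular, $\cS_M$ terminates relative to $\cP$.
\end{lem}

\begin{proof}
We interpret every symbol by a function on the positive integers that is
strictly increasing in each argument. Then $\nu(t)$ is the value of $t$ with
all variables set to $1$. Each $g\in\Sigma$ is interpreted by
$w_g+\sum_i k_{g,i}y_i$, so that $\cP$ preserves values. A symbol not mentioned
below is interpreted by $1$ plus the sum of its arguments.

Interpret $[y]$ and $\cnt(y)$ by $Ky$. The value of $h(g(\bar y))$ minus that
of $\Delta^h_g(\bar y)$ is $Kw_g$ minus a constant independent of $K$. Choose
$K$ so that this difference is at least $w_g$ for all $g\in\Sigma$. Then
$(\mathsf{count})$ is decreasing.

Interpret each $n$-ary operation by $L(y_1\cdots y_n)^2$. The rules
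$(\mathsf{dist})$ are decreasing since $(y+z+w_+)^2>y^2+z^2+w_+$. The
right-hand sides of $(\mathsf{op}_1)$--$(\mathsf{op}_4)$ are linear
polynomials independent of $L$, so these rules are decreasing for large $L$.
The machine rules are decreasing if each state is interpreted by $2z+u+v$.

Let $F$ be the sum of the three polynomials interpreting the terms
$\Phi_\iota(X)$. It is strictly increasing, and $F(X)$ exceeds both $X$ and the
value of each $\Phi_\iota(X)$. With $F^c$ denoting the $c$-fold iterate,
interpret
\[
\sW(c,X,R)\ \text{ by }\ F^c(X)+R,\qquad
\sZ(c,X)\ \text{ by }\ X\cdot F^{c+X}(X).
\]
The four rules for $\sW$ are decreasing. For $(\mathsf{open})$, let $c,A$ be
the values of the arguments of $\sZ$ on the left, and $c',A'$ those on the
right. Then $c'=c+w_g$ and $A'\le A-w_g$, whence
\[
F^{c'}(A')+A'\cdot F^{c'+A'}(A')<(A'+1)\cdot F^{c+A}(A)\le A\cdot F^{c+A}(A).
\]
Finally, interpret $\sff(\bar x,y)$ by $y$ plus the value of $I$.
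\end{proof}

\subsection{Confluence}

In this subsection $\to$ stands for $\to_{\cS^0_M\cup\cP}$, and $c,X,Y,R$ range
over terms. The first lemma says that a larger stock remains larger.

\begin{lem}\label{lem:mono}
For all $X,Y$ and every instruction $\iota$ there is a term $Y'$ with
$\Phi_\iota(X+Y)\tos\Phi_\iota(X)+Y'$.
\end{lem}

\begin{proof}
Expand each $o(X+Y,\ldots,X+Y)$ by $(\mathsf{dist})$. One of the resulting
terms is $o(X,\ldots,X)$. Let $Y'$ be the sum of $Y$ and all the others.
\end{proof}

Define $\ex_h(t)=h(t)$ if the root of $t$ is not in $\Sigma$, and
\[
\ex_h(g(t_1,\ldots,t_n))=w_g\times\one+k_{g,1}\times\ex_h(t_1)+\cdots+k_{g,n}\times\ex_h(t_n)
\qquad(g\in\Sigma).
\]

\begin{lem}\label{lem:ex}
If $t\sim t'$, then $\ex_h(t)\sim\ex_h(t')$.
\end{lem}

\begin{proof}
The summands of $\ex_h(t)$ are $\one$ and the terms $h(a)$ for aliens $a$ of
$t$. Up to equivalence, their multiplicities are the coefficients of the
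polynomial $|t^\Sigma|$. Now apply Lemma~\ref{lem:basic}(4) and (1).
\end{proof}

Write $(c,X)\leadsto(c',X')$ if $X\sim[g(\bar t)]+Y$ for some $g\in\Sigma$,
with $c'=\alpha^{w_g}(c)$ and $X'=\Delta_g^{[\cdot]}(\bar t)+Y$. This is the
case in which $(\mathsf{open})$ rewrites a term equivalent to $\sZ(c,X)$ into
$B(c',X')$. Let $X^*$ arise from $X$ by replacing each summand $[t]$ by
$\ex_{[\cdot]}(t)$, and let $N(X)$ be the number of summands $\one$ added in
doing so. The next lemma is the key to the construction.

\begin{lem}[absorption]\label{lem:open}
Let $X$ be a sum. Then $B(c,X)$ is convertible with
$B^*=B(\alpha^{N(X)}(c),X^*)$. If $(c,X)\leadsto(c',X')$, then $B(c',X')$ and
$B^*$ are connected below $\sZ(c,X)$.
\end{lem}

\begin{proof}
We first show that $(c,X)\leadsto(c',X')$ implies that $B(c,X)$ and $B(c',X')$
are joinable. Let $g,\bar t,Y$ be as in the definition of $\leadsto$. By
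$(\mathsf{exec})$,
\[
B(c',X')\tos\sW(c,\Phi_\alpha^{w_g}(X'),\sZ(c',X')).
\]
The summands of $\Phi_\alpha^{w_g}(X')$ include those of $X'$ and, in
addition, $\hat g(X',\ldots,X')$. Every $[t_i]$ is a summand of $X'$, so the
latter term reduces by $(\mathsf{dist})$ and $(\mathsf{op}_1)$ to a term with
the summand $[g(\bar t)]$. Hence $\Phi_\alpha^{w_g}(X')$ reduces to
$[g(\bar t)]+Y+Y'\sim X+Y'$, where $Y'$ collects
$\Delta_g^{[\cdot]}(\bar t)$ and the remaining summands. With
$u=\sW(c,X+Y',\sZ(c',X'))$ we obtain $B(c',X')\tos u$ and
\[
B(c,X)\tos\sW(c,X,B(c',X'))\tos\sW(c,X,u)\to u,
\]
the last step being $(\mathsf{abs})$.

Moreover, $\nu(B(c',X'))<\nu(\sZ(c,X))<\nu(B(c,X))$. So every
$\leadsto$-sequence from $(c,X)$ is finite. The terms $B(\cdot,\cdot)$ along it
are convertible, and those after the first are connected below $\sZ(c,X)$.

It remains to identify the end of a maximal sequence. The second component
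always remains a sum, so at the end it has no summand $[g(\bar t)]$ with
$g\in\Sigma$. By Lemmas~\ref{lem:basic}(2),(3) and~\ref{lem:ex}, a
$\leadsto$-step preserves $X^*$ up to equivalence. It also adds as many
symbols $\alpha$ as summands $\one$. Therefore the sequence ends in
$(\alpha^{N(X)}(c),X^*)$, up to equivalence.
\end{proof}

\begin{lem}\label{lem:overlaps}
The TRS $\cS^0_M\cup\cP$ is confluent. The TRS $\cS_M\cup\cP$ is confluent if
and only if $I\sigma\tos\top$ for every $\Sigma$-solution $\sigma$.
\end{lem}

\begin{proof}
We check the overlaps as required by Lemma~\ref{lem:criterion}. The only
overlaps below the root are at the third argument of $(\mathsf{abs})$. There
the overlapped term is $\sW(c,X,a')$ with $a'=\sW(c,X+Y,R)$, and $a'$ does not
occur in $c$ or $X$ by Lemma~\ref{lem:basic}(1). So if $b'$ is the contractum
of $a'$, the terms to be connected are $a'$ and $\sW(c,X,b')$.

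A root overlap of a rule with itself has equivalent results by
Lemma~\ref{lem:basic}(2),(3), except possibly for $(\mathsf{dist})$,
$(\mathsf{count})$ and $(\mathsf{open})$. Distinct machine rules do not
overlap, nor does $(\mathsf{dist})$ overlap with
$(\mathsf{op}_1)$--$(\mathsf{op}_4)$. The remaining cases within $\cS^0_M$ are
the following.
\begin{enumerate}[(1)]
\item Two $(\mathsf{dist})$-steps from $o(t_1,\ldots,t_n)$. Both results reduce
to the sum of all $o(a_1,\ldots,a_n)$, where $a_i$ ranges over the summands of
$t_i$.
\item Two $(\mathsf{count})$-steps from $\cnt(t)$. Both results reduce to
$\ex_{\cnt}(t)$ by Lemma~\ref{lem:ex}.
\item Two $(\mathsf{open})$-steps. Apply Lemma~\ref{lem:open}.
\item $(\mathsf{acc}_1)$ or $(\mathsf{acc}_2)$ and another rule, both at the
root. The other result is $\top$ or reduces to $\top$. Indeed,
$(\mathsf{exec})$ and $(\mathsf{abs})$ keep all summands of $X$,
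$(\mathsf{exec})$ keeps the third argument, and $(\mathsf{abs})$ has no root
overlap with $(\mathsf{acc}_2)$.
\item $(\mathsf{acc}_1)$, $(\mathsf{acc}_2)$ or $(\mathsf{abs})$ at the third
argument of $(\mathsf{abs})$. Then $b'$ is $\top$ or, up to equivalence, of the
form $\sW(c,X+Y+Y',R')$. In both cases $\sW(c,X,b')\tos b'\froms a'$.
\item $(\mathsf{exec})$ at the root or at the third argument of
$(\mathsf{abs})$. The overlapped term is
$\sW(\iota(c),X,\sW(\iota(c),X+Y,R))$. By Lemma~\ref{lem:mono}, the result of
$(\mathsf{abs})$ reduces to some $u=\sW(c,\Phi_\iota(X)+Y',R)$. The other
result reduces to $\sW(c,\Phi_\iota(X),u)$, and then to $u$.
\end{enumerate}
This proves the first claim.

In $\cS_M$ there are also the overlaps of $(\mathsf{start})$ and
$(\mathsf{stop})$. Their results are $I\sigma$ and $\top$, where $\sigma$
ranges over all solutions. Since each solution is an instance of a
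$\Sigma$-solution, the condition of the second claim is sufficient. It is
necessary because $\top$ is irreducible and no reduct of $I\sigma$ contains
$\sff$ when $\sigma$ is a $\Sigma$-solution.
\end{proof}

We can now evaluate $I\sigma$. The \emph{height} of a term is the largest
number of function symbols on a path, and the height of a substitution is the
largest height of its values.

\begin{thm}[simulation]\label{thm:core}
Let $\cP$ be graded and reversible with a multiset symbol, and let
$\langle s,p\rangle$ have no finite basis. Then $\cS_M$ has free roots and
terminates relative to $\cP$, and $\cS_M\cup\cP$ is confluent if and only if
$M$ does not halt.
\end{thm}

\begin{proof}
Only the last claim remains. Let $\sigma$ be a $\Sigma$-solution, and put
$X=X_0\sigma$ and $N=N(X)$. Each function symbol occurrence in
$x_1\sigma,\ldots,x_m\sigma$ contributes at least $1$ to $N$, so $\sigma$ has
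height at most $N$.

The first argument of $\sq_0$ in $c_0\sigma$ reduces to a sum of $N+2$ copies
of $\one$ and of terms $\cnt(y)$ with $y$ a variable. The machine rules consume
one $\one$ per step, and can proceed as long as $M$ has not halted and there
are a summand $\one$ and a further summand. Thus
$c_0\sigma\tos c=\mu(\beta^J(d))$ for a normal term $d$ whose root is a state,
where
\begin{equation}\label{eq:J}
J>N\ \text{ if $M$ does not halt},\qquad
J\le T\ \text{ if $M$ halts after $T$ steps}.
\end{equation}
By Lemma~\ref{lem:open} and $(\mathsf{exec})$, the term $I\sigma$ is
convertible with
\[
\sW(d,U,\sZ(\alpha^N(c),X^*)),
\]
where $U$ is a normal form of $\Phi_\beta^J(\Phi_\mu(\Phi_\alpha^N(X^*)))$. The
summands of $X^*$ are $\goal(\bar x\sigma)$, copies of $\one$, and copies of
$[y]$ for all variables $y$ of $\bar x\sigma$. So the three arguments of $\sW$
are normal, and no rule other than $(\mathsf{acc}_1)$ can apply at the root. By
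the confluence of $\cS^0_M\cup\cP$, we have $I\sigma\tos\top$ if and only if
some summand of $U$ is equivalent to an instance of $\res(p)$.

We compute $U$ from the inside out. Each round applies the operations to all
tuples of summands. The applications not matched by
$(\mathsf{op}_1)$--$(\mathsf{op}_4)$ remain as normal summands, and are never
matched as arguments later. Let $H$ be the set of terms $v$ such that $[v]$ is
a summand after the $\alpha$-rounds. It contains the variables of
$\bar x\sigma$. Choose a representative $v$ and a variable $z_v$ for each
equivalence class that meets $H$, and let $V$ be the set of these variables.
Put $\tau(z_v)=v$ and $\tau^\sharp(z_v)=\sharp(v)$.

By induction on $j$, the summands with root $\pair$ after the $\mu$-round and
$j$ of the $\beta$-rounds are, up to equivalence and multiplicity,
\[
\pair(t\tau,t\tau^\sharp)\qquad\text{for $t\in\TT(\Sigma,V)$ of height at most $j$.}
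\]
The only summand with root $\goal$ is $\goal(\bar x\sigma)$. Hence the summands
of $U$ with root $\res$ are the terms $\res(s\theta\tau^\sharp)$, where
$\theta$ maps $\bar x$ into $\TT(\Sigma,V)$, has height less than $J$, and
satisfies $\theta\tau\sim\sigma$. The terms $\tau^\sharp(z_v)$ are pairwise
inequivalent, so $(s\theta\tau^\sharp)^\Sigma$ is a renaming of $s\theta$. By
Lemma~\ref{lem:basic}(4), $s\theta\tau^\sharp$ is equivalent to an instance of
$p$ if and only if $\theta$ is a solution. We conclude that
\begin{equation}\label{eq:eval}
I\sigma\tos\top\iff
\text{$\sigma\sim\theta\tau$ for a solution $\theta\colon\bar x\to\TT(\Sigma,V)$ of height less than $J$.}
\end{equation}

If $M$ does not halt, take for $\theta$ the substitution $\sigma$ with each
variable $y$ in its values renamed to $z_y$. Its height is less than $J$ by
\eqref{eq:J}. So $I\sigma\tos\top$ for all $\Sigma$-solutions $\sigma$, and
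$\cS_M\cup\cP$ is confluent by Lemma~\ref{lem:overlaps}.

Suppose that $M$ halts after $T$ steps and $\cS_M\cup\cP$ is confluent. By
Lemma~\ref{lem:overlaps}, \eqref{eq:J} and \eqref{eq:eval}, every
$\Sigma$-solution is an instance of a $\Sigma$-solution of height less than
$T$. Up to renaming there are finitely many of these, since $\Sigma$ is
finite. They form a finite basis, a contradiction.
\end{proof}

\subsection{Decidability of the Church-Rosser property}

Theorem~\ref{thm:core} forces finite complete sets of unifiers to exist. A
confluence prover can also be made to find them.

\begin{lem}[unification from confluence]\label{lem:extract}
If confluence of $\cS\cup\cP$ is semi-decidable for the TRSs $\cS$ that have
free roots and terminate relative to $\cP$, then $\cP$ satisfies \textup{(U)}.
\end{lem}

\begin{proof}
Given terms $u$ and $v$, let $s=\mathsf{eq}(u,v)$ and $p=\mathsf{eq}(z,z)$,
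with $\mathsf{eq}$ free and $z$ new. The solutions of $\langle s,p\rangle$ are
the $\cP$-unifiers of $u$ and $v$, and the bases are the complete sets of
unifiers. A finite basis exists, since otherwise Theorem~\ref{thm:core} would
make non-halting semi-decidable.

Let $\Sigma$ consist of the symbols of $\cP$, $s$ and $p$. For a finite set
$\Theta$ of $\Sigma$-solutions and new symbols $\sff,\mathsf{h},\top$, put
\[
\cS_\Theta=\{\sff(\bar x,s)\to\mathsf{h}(\bar x),\ \sff(\bar x,p)\to\top\}
\cup\{\mathsf{h}(\bar x\theta)\to\top\mid\theta\in\Theta\}.
\]
If the new symbols have coefficients $1$ and
$w_{\sff}>w_{\mathsf{h}}>w_\top$, then $\|\cdot\|$ is a measure for
$\cS_\Theta$. The only overlaps with inequivalent results give
$\mathsf{h}(\bar x\sigma)$ and $\top$ for a solution $\sigma$. So if $\Theta$
is a basis, then $\cS_\Theta\cup\cP$ is confluent by
Lemma~\ref{lem:criterion}. Conversely, confluence implies that
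$\mathsf{h}(\bar x\sigma)$ reduces to $\top$ for each $\Sigma$-solution
$\sigma$, and this requires $\sigma$ to be an instance of a member of
$\Theta$.

The finite sets $\Theta$ can be enumerated because $\sim$ is decidable. Run
the semi-decision procedure on all $\cS_\Theta$ by dovetailing, and return the
first $\Theta$ that it accepts.
\end{proof}

\begin{thm}[converse of the Jouannaud-Kirchner theorem]\label{thm:CR}
Let $\cP$ be graded and reversible with a multiset symbol. Consider the
problem whether $\to_{\cS,\cP}$ is Church-Rosser modulo $\sim$, for $\cS$
terminating relative to $\cP$. The following are equivalent.
\begin{enumerate}[\upshape(1)]
\item The problem is decidable.
\item The problem is semi-decidable.
\item $\cP$ satisfies \textup{(U)}.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (1) implies (2). For $\cS$ with free roots the property coincides with
confluence of $\cS\cup\cP$, by Lemmas~\ref{lem:CRconf} and~\ref{lem:replace}.
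So (2) implies (3) by Lemma~\ref{lem:extract}. Finally, (3) implies (1) by
Lemma~\ref{lem:basic}(1) and Proposition~\ref{prop:JK}.
\end{proof}

\section{Necessity of finite extensions}\label{sec:X}

From now on, $\cP$ is graded and reversible and its multiset symbol $+$ is
isolated. We make (X) precise (subsection~1), and turn its failure into a
pattern problem without a finite basis over a larger system (subsection~2).
The characterization of decidable confluence follows (subsection~3).

\subsection{Extensions and covers}

An \emph{extension} of a rule $l\to r$ is a rule $C[l\rho]\to C[r\rho]$. Adding
extensions does not change the rewrite relation of $\cS$, but it can enlarge
$\to_{\cS,\cP}$ \cite{PS81}.

\begin{defi}[cover]\label{def:cover}
A \emph{cover} of a non-variable term $l$ is a set $L$ of terms of the form
$C[l\rho]$ such that every term encompassing $l$ has a subterm equivalent to
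an instance of a member of $L$. Property (X) states that every non-variable
term has a finite cover.
\end{defi}

The usual AC-extension takes care of sums.

\begin{lem}\label{lem:sumcover}
If $l$ is a sum and $z$ is a new variable, then $\{l,\ l+z\}$ is a cover of
$l$.
\end{lem}

\begin{proof}
Let $t\sim C[l\rho]$ be a term with no proper subterm encompassing $l$. Since
$+$ is isolated, a $\cP$-step preserves the set of equivalence classes of the
outermost subterms with root $+$. One such subterm of $C[l\rho]$ contains
$l\rho$, so $t$ is a sum by minimality. No summand of $t$ encompasses $l$. By
Lemma~\ref{lem:basic}(3), only symbols $+$ lie above the hole of $C$. Thus
$t\sim l\rho$ or $t\sim l\rho+v$ for some $v$.
\end{proof}

\subsection{Reduction to a pattern problem}

Suppose that a non-variable term $l$ has no finite cover. Let $\Gamma$ be the
set of function symbols of $\cP$ and $l$ other than $+$. The root of $l$ is in
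$\Gamma$ by Lemma~\ref{lem:sumcover}. We shall add rules that make an
occurrence of $l$ visible at the root while preserving weights.

Take a new unary symbol $\melt$ and a new constant $\bullet$, and let
$\Sigma=\Gamma\cup\{+,\melt,\bullet\}$. Doubling all $w_g$ preserves the
identities between weights, so we may assume $w_g\ge2$ for $g\in\Gamma$. Put
$w_\melt=k_{\melt,1}=w_\bullet=1$. In this subsection we compute weights with
$w_+=0$ and $k_{+,1}=k_{+,2}=1$. The rules of $\cP$ still preserve them,
because $+$ is isolated. For $j\ge1$ let
\[
D_g^j(t_1,\ldots,t_n)=j\times\bullet+k_{g,1}\times t_1+\cdots+k_{g,n}\times t_n .
\]

\begin{defi}[the systems $\cR$ and $\cP'$]
The TRS $\cR$ consists of the following rules.
\begin{enumerate}[(a)]
\item $g(\bar t)\to\melt(D_g^{w_g-1}(\bar t))$, where $g\in\Gamma$ and
$g(\bar t)$ is either $l$ or a linear term
$g(x_1,\ldots,\melt(y),\ldots,x_n)$ or $g(x_1,\ldots,\melt(y)+z,\ldots,x_n)$.
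\item $\melt(g(\bar x))\to\melt(D_g^{w_g}(\bar x))$ and
$\melt(g(\bar x)+z)\to\melt(D_g^{w_g}(\bar x)+z)$, where
$g\in\Gamma\cup\{\melt\}$.
\end{enumerate}
Let $\cP'=\cP\cup\cR\cup\cR^{-1}$, and let $\sim'$ be its congruence.
\end{defi}

The symbol $\sim$ and the word ``encompass'' continue to refer to $\cP$.

\begin{lem}\label{lem:Pprime}
The TRS $\cP'$ is graded and reversible, with multiset symbol $+$. The TRS
$\cR$ terminates relative to $\cP$.
\end{lem}

\begin{proof}
Reversibility is clear, and no side of a rule of $\cR$ is a sum. All rules of
$\cP'$ preserve the weights above. To make $w_+$ positive, replace each $w_g$
by $2w_g-1+\sum_ik_{g,i}$, which is positive for every $g\in\Sigma$. This
amounts to doubling the constants and then conjugating the linear functions by
$x\mapsto x+1$. Both changes preserve identities, so $\cP'$ is graded.

For termination, use the weights above with $w_\bullet$ changed to $0$. Then
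$\cP$ preserves weights, the rules (a) decrease them by $w_g-1\ge1$, and the
rules (b) decrease them by $w_g\ge1$.
\end{proof}

Call a term in $\TT(\Sigma,\cV)$ \emph{tainted} if it contains $\melt$ or
encompasses $l$. A $\cP$-step preserves this property in both directions, and
both ends of an $\cR$-step are tainted. Therefore taintedness is invariant
under $\sim'$, and the $\sim'$-class of an untainted term equals its
$\sim$-class.

\begin{lem}\label{lem:melt}\hfill
\begin{enumerate}[\upshape(1)]
\item A tainted term that is not a sum reduces in $\cR\cup\cP$ to a term with
root $\melt$.
\item The TRS $\cR\cup\cP$ is confluent. Hence $u\sim'v$ implies $u\sim v$ for
$\cR/\cP$-normal $u$ and $v$.
\item If $u$ is $\cR/\cP$-normal and $u\sim'\melt(v)$, then $u$ has root
$\melt$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t\in\TT(\Sigma,\cV)$ be tainted, $\cR/\cP$-normal and not a sum. It does
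not encompass $l$, so it contains $\melt$. If $\melt$ occurred below the root,
its nearest ancestor other than $+$ would be the root of a redex modulo AC.
Hence $t=\melt(t')$. By the rules (b), all summands of $t'$ are variables or
$\bullet$. In particular, $t$ is determined up to $\sim$ by its weight.

A term that is not a sum never rewrites to a sum, so (1) follows by
termination. For (2), let $u\sim'v$ be normal terms in $\TT(\Sigma,\cV)$. By
Lemma~\ref{lem:basic}(3) for $\cP'$, we may assume that they are not sums. If
they are untainted, then $u\sim v$ as noted above. If they are tainted, then
$u\sim v$ because their weights agree. Thus $\cR\cup\cP$ is confluent on
$\TT(\Sigma,\cV)$, and so on all terms by the modularity of confluence
\cite{Toy87}. For (3), $\melt(v)$ reduces to $u$ by (2), and no step of
$\cR\cup\cP$ changes a root $\melt$.
\end{proof}

\begin{lem}\label{lem:nobasis}
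For some $g\in\Gamma$, the pattern problem
$\langle g(\bar x),\melt(z)\rangle$ has no finite basis with respect to
$\cP'$.
\end{lem}

\begin{proof}
Suppose that each of these problems has a finite basis $\Theta_g$. Let $L$
consist of the terms $g(\bar x)\theta$ with $\theta\in\Theta_g$ that encompass
$l$, each replaced by an equivalent term $C[l\rho]$. We show that $L$ is a
cover of $l$, contrary to the choice of $l$.

Let $t$ encompass $l$ while no proper subterm does. The root of $l$ is in
$\Gamma$, so the same holds for $t$ by Lemma~\ref{lem:basic}(2),(3). Abstract
$t$ with respect to $\Gamma\cup\{+\}$, and write the result as
$g(\bar x)\sigma$. Then $t$ is equivalent to an instance of $g(\bar x)\sigma$,
and no $x_i\sigma$ is tainted. By Lemma~\ref{lem:basic}(5),
$g(\bar x)\sigma$ is tainted, so $\sigma$ is a solution by
Lemma~\ref{lem:melt}(1).

Hence $\sigma\sim'\theta\tau$ for some $\theta\in\Theta_g$. As the terms
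$x_i\sigma$ are untainted, we get $\sigma\sim\theta\tau$. In particular, the
values of $\theta$ use only symbols of $\Gamma\cup\{+\}$. The term
$g(\bar x)\theta$ is tainted because $\theta$ is a solution, and it does not
contain $\melt$. So it encompasses $l$, and $t$ is equivalent to an instance
of a member of $L$.
\end{proof}

Fix such a $g$. Let $\cS_M$ be the system of Definition~\ref{def:SM} for
$\cP'$, with the grading of Lemma~\ref{lem:Pprime}, the signature $\Sigma$ and
the problem $\langle g(\bar x),\melt(z)\rangle$. The last step moves $\cR$
from the reversible part to the terminating part.

\begin{lem}\label{lem:transfer}
The TRS $\cS=\cS_M\cup\cR$ terminates relative to $\cP$, and $\cS\cup\cP$ is
confluent if and only if $M$ does not halt.
\end{lem}

\begin{proof}
A reduction in $\cS\cup\cP$ has finitely many $\cS_M$-steps, since
$\cR\cup\cP\subseteq\cP'$. It then has finitely many $\cR$-steps by
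Lemma~\ref{lem:Pprime}.

By Theorem~\ref{thm:core}, it remains to show that $\cS\cup\cP$ is confluent
if and only if $\cS_M\cup\cP'$ is. The former system is contained in the
latter and has the same conversion relation, which gives one direction. For
the other, we claim that every $\cS/\cP$-normal term is $\cS_M/\cP'$-normal.
Given the claim, confluence of $\cS_M\cup\cP'$ implies that convertible
$\cS/\cP$-normal terms are related by $\sim'$, and hence by $\sim$
(Lemma~\ref{lem:melt}(2)).

Suppose that the claim fails. By Lemma~\ref{lem:replace} for $\cP'$, there is
an $\cS/\cP$-normal term $u$ with $u\sim'l_0\sigma$ for a left-hand side $l_0$
of $\cS_M$. We may assume that the values of $\sigma$ are $\cR/\cP$-normal. In
each of the following cases we find a left-hand side of $\cS_M$ that matches
$u$ modulo $\sim$, which is a contradiction. We use
Lemma~\ref{lem:basic}(2)--(4) for $\cP'$ to read off the shape of $u$.
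\begin{enumerate}[(1)]
\item $l_0$ contains no symbol of $\Sigma$ other than $+$. Applying $+$ or a
symbol outside $\Sigma$ to $\cR/\cP$-normal terms gives an $\cR/\cP$-normal
term. So $l_0\sigma$ is $\cR/\cP$-normal, and $u\sim l_0\sigma$ by
Lemma~\ref{lem:melt}(2).
\item The rule is $(\mathsf{count})$ or $(\mathsf{open})$. Then $u=\cnt(v)$,
or $u=\sZ(c,X)$ with $X$ a sum having a summand $[v]$, where the root of $v$
is in $\Sigma$. The rule of the same kind for that root symbol matches $u$.
\item The rule is $(\mathsf{acc}_1)$ or $(\mathsf{stop})$. The subterm of $u$
corresponding to the pattern $\melt(z)$ has root $\melt$ by
Lemma~\ref{lem:melt}(3). So the same rule matches $u$.
\item The rule is $(\mathsf{start})$. Then $u=\sff(\bar u,v)$ with
$v\sim'g(\bar u)$. If $g(\bar u)$ is $\cR/\cP$-normal, then $v\sim g(\bar u)$
and $(\mathsf{start})$ matches $u$. Otherwise $g(\bar u)$ encompasses a
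left-hand side of $\cR$, while its aliens do not. By
Lemma~\ref{lem:basic}(5) for $\cP$, the term $g(\bar u)^\Sigma$ is
$\cR/\cP$-reducible, and so tainted. By Lemma~\ref{lem:melt}(1), $g(\bar u)$
reduces to a term with root $\melt$. Hence $v$ has root $\melt$ by
Lemma~\ref{lem:melt}(3), and $(\mathsf{stop})$ matches $u$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Decidability of confluence}

The two constructions together give our main result.

\begin{thm}[characterization of decidable confluence]\label{thm:main}
Let $\cP$ be graded and reversible with an isolated multiset symbol. Consider
the problem whether $\cS\cup\cP$ is confluent, for $\cS$ terminating relative
to $\cP$. The following are equivalent.
\begin{enumerate}[\upshape(1)]
\item The problem is decidable.
\item The problem is semi-decidable.
\item $\cP$ satisfies \textup{(U)} and \textup{(X)}.
\end{enumerate}
If they hold, then $\cS\cup\cP$ is confluent if and only if adding finitely
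many extensions to $\cS$ yields a system that passes the test of
Proposition~\ref{prop:JK}.
\end{thm}

\begin{proof}
Clearly (1) implies (2). Assume (2). Then (U) holds by
Lemma~\ref{lem:extract}. If (X) failed, Lemma~\ref{lem:transfer} would make
non-halting semi-decidable.

Assume (3). Let $\cS'$ arise from $\cS$ by adding finitely many extensions, so
that ${\to_{\cS'}}={\to_\cS}$. If $\cS'$ passes the test, then $\cS\cup\cP$ is
confluent by Lemma~\ref{lem:CRconf}. Conversely, let $\cS\cup\cP$ be
confluent. For each $l\to r\in\cS$ and each $C[l\rho]$ in a finite cover of
$l$, add $C[l\rho]\to C[r\rho]$. The resulting $\cS'$ satisfies the proviso of
Lemma~\ref{lem:CRconf}, so it passes the test. This proves the last claim.

Enumerating all such $\cS'$ is therefore a semi-decision procedure for
confluence. Non-confluence is semi-decidable as well. Indeed, each term has a
finite computable set of reducts, by Lemma~\ref{lem:basic}(1) and K\"onig's
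lemma, and we can search for a term with two inequivalent $\cS/\cP$-normal
forms. Running both procedures gives (1).
\end{proof}

\begin{rem}\label{rem:completion}
Adding an extension is an instance of the rule \textit{Addition} of the
reduction-preserving completion of \cite{AT12}. So under (U) and (X), that
rule together with the test of Proposition~\ref{prop:JK} is complete for
inputs terminating relative to $\cP$. If (U) or (X) fails, then every sound
effective method misses some confluent input of this kind, whatever
transformations and criteria it uses, and even if relative termination is
granted to it.
\end{rem}

\section{Examples and comparison}\label{sec:examples}

We apply the theorems to some familiar theories (subsection~1) and place them
among earlier results (subsection~2).

\subsection{Examples}

For a graded reversible TRS $\cQ$ in which $+$ does not occur, let $\cQ^+$ be
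$\cQ$ together with the AC-rules for $+$. Both theorems apply to $\cQ^+$.
Moreover, $\cQ^+$ satisfies (U) if and only if $\cQ$ does. One direction is
the combination theorem for disjoint theories \cite{BS96}. For the other, given
terms without $+$, one discards the $\cQ^+$-unifiers that contain $+$.

\begin{exa}
For $\cQ=\emptyset$, property (U) is AC-unification with free symbols
\cite{Fag87}, and (X) follows from Lemmas~\ref{lem:replace}
and~\ref{lem:sumcover}. This is the decidable case of \cite{PS81}.
\end{exa}

\begin{exa}
The system $\cQ_1$ of Example~\ref{exa:assoc} violates (U), so both problems
are undecidable for $\cQ_1^+$. The rules given there prove the same for $\cQ_1$
alone. Interpreting each state by the sum of its arguments, and every other
symbol by $1$ plus that sum, gives a measure. The only overlaps with
inequivalent results are those of the two rules for $\sff$. So
Lemma~\ref{lem:criterion} justifies the conclusion of that example.
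\end{exa}

\begin{exa}
For $\cQ_2$ of Example~\ref{exa:lc}, let $t_n$ be the term displayed there with
$n$ occurrences of $\mathsf{c}$. It encompasses $\sa\cdot\mathsf{b}$, and no
proper subterm does. In a term equivalent to $t_n$, a subterm
$\sa\cdot\mathsf{b}$ can occur only at depth $n$. So a cover of
$\sa\cdot\mathsf{b}$ needs a different member for each $n$. Thus $\cQ_2^+$
satisfies (U) but not (X). For this theory the Church-Rosser property of
Theorem~\ref{thm:CR} is decidable, whereas confluence is not.
\end{exa}

\begin{exa}
Let $\cQ_3$ consist of the AC-rules for $\oplus$ and both orientations of
$\mathsf{h}(x\oplus y)\approx\mathsf{h}(x)\oplus\mathsf{h}(y)$. It is not
permutative, but it is graded, with $k_{\mathsf{h},1}=2$ and all other integers
equal to $1$. Unifiability modulo $\cQ_3$ is undecidable \cite{Nar96}, so (U)
fails. Both problems are therefore undecidable for $\cQ_3^+$.
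\end{exa}

\subsection{Related works}

The sufficiency parts of our theorems are classical in substance. Extensions
were introduced by Peterson and Stickel \cite{PS81}, and the critical pair
test is that of Jouannaud and Kirchner \cite{JK86}; see also \cite{BD89}. The
necessity parts are the contribution of this paper.

The closest negative results that we know concern traces. Narendran and Otto
\cite{NO88} proved confluence undecidable for length-reducing string rewriting
modulo a single commutation. Lohrey \cite{Loh98} showed that confluence of
length-reducing systems over a trace monoid is decidable only if the monoid is
free or free commutative. These results hold for much more restricted inputs
than ours, and are not implied by ours. On the other hand, they depend on the
explicit form of commutation, whereas Theorem~\ref{thm:core} uses no
information about the infinite family of solutions. Hiding a computation in an
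infinite family of peaks, as in Example~\ref{exa:assoc}, is an idea familiar
from this work and from the undecidability of ground confluence \cite{KNO90}.

The criteria of \cite{Hue80,NHM25} characterize the Church-Rosser property of
plain rewriting modulo $\sim$, for left-linear $\cS$ terminating relative to
$\cP$, without equational unification. That property is stronger than the two
considered here, so there is no conflict with our theorems. The criteria of
\cite{AT12} also treat systems that do not terminate relative to $\cP$, and
Remark~\ref{rem:completion} describes how far any effective strengthening of
them can go on those that do. The logic-based pairs of \cite{Luc25} represent
the relevant peaks finitely even when (U) fails. Our results show that, for the
theories considered here, no such finite representation can then yield a
decision procedure.

\section{Conclusion}

For a reversible part made of a graded theory and a separate AC symbol, we
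have determined when confluence of relatively terminating systems is
decidable. It is so exactly when unifiers and extensions are finite in the
sense of (U) and (X) (Theorem~\ref{thm:main}). For the Church-Rosser property
of rewriting with equational matching, (U) alone is the exact condition
(Theorem~\ref{thm:CR}). In particular, any sound and complete confluence
prover for such a theory yields a unification algorithm for it
(Lemma~\ref{lem:extract}).

Our proofs use the AC symbol to hold the stock of a search, the grading to make
the last search independent of earlier choices, and rules that are not
left-linear to compare terms. We do not know whether the theorems remain true
without the AC symbol, or for all theories with finite equivalence classes. We
also leave open the corresponding characterization for left-linear inputs.

\begin{thebibliography}{99}

\bibitem{AT12}
T.~Aoto and Y.~Toyama.
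A reduction-preserving completion for proving confluence of non-terminating
term rewriting systems.
\emph{Logical Methods in Computer Science}, 8(1:31):1--29, 2012.

\bibitem{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem{BS96}
F.~Baader and K.~U. Schulz.
Unification in the union of disjoint equational theories: combining decision
procedures.
\emph{Journal of Symbolic Computation}, 21(2):211--243, 1996.

\bibitem{BD89}
L.~Bachmair and N.~Dershowitz.
Completion for rewriting modulo a congruence.
\emph{Theoretical Computer Science}, 67:173--201, 1989.

\bibitem{DPR98}
A.~Dovier, A.~Policriti and G.~Rossi.
A uniform axiomatic view of lists, multisets, and sets, and the relevant
unification algorithms.
\emph{Fundamenta Informaticae}, 36:201--234, 1998.

\bibitem{Fag87}
F.~Fages.
Associative-commutative unification.
\emph{Journal of Symbolic Computation}, 3(3):257--275, 1987.

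\bibitem{Hue80}
G.~Huet.
Confluent reductions: abstract properties and applications to term rewriting
systems.
\emph{Journal of the ACM}, 27(4):797--821, 1980.

\bibitem{JK86}
J.-P. Jouannaud and H.~Kirchner.
Completion of a set of rules modulo a set of equations.
\emph{SIAM Journal on Computing}, 15(4):1155--1194, 1986.

\bibitem{KNO90}
D.~Kapur, P.~Narendran and F.~Otto.
On ground-confluence of term rewriting systems.
\emph{Information and Computation}, 86(1):14--31, 1990.

\bibitem{KB70}
D.~E. Knuth and P.~B. Bendix.
Simple word problems in universal algebras.
In \emph{Computational Problems in Abstract Algebra}, pages 263--297.
Pergamon Press, 1970.

\bibitem{Loh98}
M.~Lohrey.
On the confluence of trace rewriting systems.
In \emph{Proc.\ FSTTCS 1998}, LNCS 1530, pages 319--330. Springer, 1998.

\bibitem{Luc25}
S.~Lucas.
Confluence of conditional rewriting modulo.
arXiv:2504.01847, 2025.

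\bibitem{Min67}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Nar96}
P.~Narendran.
Solving linear equations over polynomial semirings.
In \emph{Proc.\ LICS 1996}, pages 466--472, 1996.

\bibitem{NO88}
P.~Narendran and F.~Otto.
Preperfectness is undecidable for Thue systems containing only length-reducing
rules and a single commutation rule.
\emph{Information Processing Letters}, 29(3):125--130, 1988.

\bibitem{NHM25}
J.~Niederhauser, N.~Hirokawa and A.~Middeldorp.
Left-linear completion with AC axioms.
\emph{Logical Methods in Computer Science}, 21(2):10:1--10:44, 2025.

\bibitem{PS81}
G.~E. Peterson and M.~E. Stickel.
Complete sets of reductions for some equational theories.
\emph{Journal of the ACM}, 28(2):233--264, 1981.

\bibitem{Plo72}
G.~Plotkin.
Building-in equational theories.
\emph{Machine Intelligence}, 7:73--90, 1972.

\bibitem{Toy87}
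Y.~Toyama.
On the Church-Rosser property for the direct sum of term rewriting systems.
\emph{Journal of the ACM}, 34(1):128--143, 1987.

\bibitem{WB86}
F.~Winkler and B.~Buchberger.
A criterion for eliminating unnecessary reductions in the Knuth-Bendix
algorithm.
In \emph{Algebra, Combinatorics and Logic in Computer Science}, Colloquia
Mathematica Societatis J\'anos Bolyai 42, pages 849--869, 1986.

\end{thebibliography}

\end{document}
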